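\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cd}{\xrightarrow{d}}
\newcommand{\ninf}{\nu \to \infty}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Limit Laws of Transition Times in CSMA Networks with a Common Activation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard Markov model of a CSMA network, the nodes of a fixed finite interference graph activate at a common rate and transmit for exponential times. As the rate grows large, the transition time between two dominant activity states, divided by its mean, is known to become exponential on complete partite graphs. We ask which limits are possible on arbitrary graphs, and determine all of them.

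The limit always exists. A distribution is the limit for some graph and two of its dominant states if and only if its mean is at most one, it has a density that is a finite linear combination of real exponentials and is strictly positive on $(0,\infty)$, and its Laplace transform has rational coefficients. Each such distribution already occurs on a complete partite graph with equal components from which a matching has been deleted. These laws are weakly dense among all laws on $[0,\infty)$ with mean at most one, yet they include no Erlang law with two or more phases. We also classify the limits for arbitrary pairs of states, where the only new features are an atom at zero and repeated poles.
\end{abstract}

\section{Introduction and motivation}
\label{sec1}

A wireless network that uses carrier-sense multiple access (CSMA) is commonly described by a finite graph, whose vertices are the nodes and whose edges join nodes that cannot transmit together. An idle node without active neighbors starts a transmission at rate~$\nu$, and an active node finishes at rate~1. The set $X_t$ of active nodes is then a reversible Markov process on the collection $\Omega$ of independent sets, with stationary distribution
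\[
\pi(\sigma)=\frac{w(\sigma)}{\sum_{\sigma'\in\Omega}w(\sigma')},\qquad w(\sigma)=\nu^{|\sigma|}.
\]
This is a classical model for throughput analysis \cite{BKMS87,WK05}, known in statistical physics as the hard-core dynamics.

As $\ninf$, the stationary mass concentrates on the independent sets of maximum size, the \emph{dominant} states. Moving from one of them to another can be very slow, and some nodes starve in the meantime. For distinct states $x$ and $y$, let $T_{x,y}(\nu)$ be the \emph{transition time}, that is, the hitting time of $y$ from $x$. We call $\mu$ the \emph{limit law} of the transition if
\[
T_{x,y}(\nu)/\E T_{x,y}(\nu)\cd\mu,\qquad\ninf,
\]
with the graph held fixed. The mean gives the time scale of the transition, and $\mu$ tells how predictable its duration is.

Zocca, Borst and van Leeuwaarden~\cite{ZBL12} studied complete partite graphs. Between two dominant states they found the exponential law. From a smaller component they found a geometric sum of exponentials, which has an atom at zero. With component-dependent activation rates they later obtained a larger explicit family~\cite{ZBL14}. Exponential limits have also been proved for variants of the dynamics on grids~\cite{NZB15}, triangular lattices~\cite{Z17} and classes of bipartite graphs~\cite{HNT17}, and \cite{NZB15} gives general sufficient conditions for exponentiality. For a given reversible model, the theory of Beltr\'an and Landim~\cite{BL10} describes the metastable behavior on each time scale by a reduced Markov chain.

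All of this work starts from a network and derives its behavior. We pose the inverse question: \emph{which distributions are limit laws of some network?} We are not aware of an earlier treatment of it. Our results are the following.

(i) The limit law exists for every graph and every pair of distinct states.

(ii) We characterize the limit laws of transitions from a dominant state. One of the conditions is arithmetic. For example, the sum of two independent exponentials with means $\alpha$ and $1-\alpha$ occurs exactly when $\alpha(1-\alpha)$ is rational and $\alpha\neq1/2$.

(iii) Every law in (ii) occurs between two components of a complete partite graph minus a matching. Thus the graphs of~\cite{ZBL12}, altered by at most one edge per node, already produce all that any graph can produce from a dominant state.

(iv) We characterize the limit laws for arbitrary pairs of states.

The necessary conditions follow quickly from spectral theory, including a theorem of Miclo~\cite{M10}, and most of the work is in the converse. Its closest relatives are O'Cinneide's characterization of phase-type laws~\cite{OC90} and his theorem that such a law with real poles has a Coxian representation~\cite{OC91}. Those chains are not reversible, and their rates are free real parameters. For (iii) we need a chain with symmetric rational rates, even when the poles are irrational. We must then obtain that chain exactly from a model in which only the graph can be chosen.

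Section~\ref{sec2} proves the existence of the limit and constructs Markov chains with a prescribed absorption time. Section~\ref{sec3} treats dominant states and Section~\ref{sec4} arbitrary states. Section~\ref{sec5} discusses extensions, and two technical proofs are given in the appendix.

\section{Model description and preliminary results}
\label{sec2}

We view $\Omega$ as an electrical network. If $\sigma$ and $\sigma'$ differ in one node and $q(\sigma,\sigma')$ is the transition rate, their conductance is
\[
c(\sigma,\sigma')=w(\sigma)q(\sigma,\sigma')=\nu^{\max(|\sigma|,|\sigma'|)}.
\]
Fix $x\ne y$ and write $T=T_{x,y}(\nu)$. By reversibility, the mean time spent in $\sigma$ before $T$ is $w(\sigma)g(\sigma)$, where
\begin{equation}
\label{green}
g(\sigma)=g(x)\,\PP_\sigma\{x\text{ is hit before }y\}
\end{equation}
and $g(x)$ is the effective resistance between $x$ and $y$; see \cite[Ch.~9]{LPW09}. In particular $0\le g\le g(x)$, and $g$ is harmonic outside $\{x,y\}$. The total time spent in $x$ before $T$ is exponentially distributed.

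Let $W=\{x_j\}\subseteq\Omega$ contain $x$ and $y$. Let $h_k(\sigma)$ be the probability that $x_k$ is the first state of $W$ visited from $\sigma$, time zero included. Then $g=\sum_k g(x_k)h_k$. Deleting the time spent outside $W$ gives the \emph{trace} of the process on $W$, as used in~\cite{BL10}. It is a Markov process, reversible with respect to $w$, with rates
\[
r(j,k)=\sum_\sigma q(x_j,\sigma)h_k(\sigma),\qquad j\ne k.
\]
We write $T^W$ for the time spent in $W$ before $T$.

\subsection{Existence of the limit law}

Call a probability law $\mu$ on $[0,\infty)$ \emph{admissible} if

(A1) its Laplace transform belongs to $\Q(s)$, that is, it is a ratio of polynomials with rational coefficients;

(A2) all poles of this transform are real;

(A3) either $\mu=\delta_0$, or the density of $\mu$ on $(0,\infty)$ is strictly positive;

(A4) its mean is at most~1.

\noindent
By (A1) and (A2), $\mu$ consists of a possible atom at 0 and a density that is a finite linear combination of functions $t^re^{-\lambda t}$ with $\lambda>0$. Condition (A3) refers to this version of the density. The mass of the atom and the mean are rational. We call $\mu$ \emph{simple} if it has no atom at 0 and all its poles are simple.

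We use the following consequence of the spectral representation of absorption times in~\cite{M10}.

\begin{thm}[Miclo]
\label{thm:miclo}
Consider a finite continuous-time Markov chain that is eventually absorbed, and is irreducible and reversible on its $n$ non-absorbing states. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of minus the generator restricted to these states. From any of them, the absorption time is a mixture, over subsets $I\subseteq\{1,\dots,n\}$, of sums of independent exponential variables with rates $\lambda_i$, $i\in I$.
\end{thm}

\begin{prop}
\label{prop:exist}
For every graph and all states $x\ne y$, the limit law exists and is admissible.
\end{prop}

\begin{IEEEproof}
By first-step analysis and Cramer's rule, $\E T\in\Q(\nu)$ and $\E e^{-sT/\E T}\in\Q(\nu,s)$. Write the latter as a ratio of polynomials in $\nu$ with coefficients in $\Q[s]$. It is bounded by~1 for $s>0$. Comparing leading coefficients shows that it converges to a function in $\Q(s)$ for all but finitely many $s>0$. The variables $T/\E T$ have mean~1 and hence are tight. So the limit law exists and satisfies (A1), and Fatou's lemma gives (A4).

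Apply Theorem~\ref{thm:miclo} to the states reachable from $x$ without visiting $y$. Along a subsequence, the mixture weights converge and each $\lambda_i\E T$ converges in $[0,\infty]$. By tightness, a term containing a rate with limit 0 has vanishing weight. Summands whose rate tends to infinity disappear. The limit law is therefore a finite mixture of $\delta_0$ and convolutions of exponential laws, which gives (A2) and (A3).
\end{IEEEproof}

\subsection{Chains with a prescribed absorption time}

A \emph{layered chain} has a finite state set $J$, an initial state~1, an absorbing state $\partial$, and integer levels $b_j\le b_\partial$. It is specified by rational numbers $a_{jk}=a_{kj}\ge0$. From $j\ne\partial$ it jumps to $k$ at rate $a_{jk}$ if $b_k\ge b_j$, and it never moves to a lower level. We require $\partial$ to be reachable from every state.

\begin{prop}
\label{prop:chain}
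Let $f$ be a continuous, strictly positive probability density on $(0,\infty)$ that satisfies {\rm(A1)} and {\rm(A2)}. Then $f$ is the density of the absorption time of a layered chain. If the poles are simple, all levels can be taken equal.
\end{prop}

The idea is to start from a Coxian chain, which moves in one direction along a path until it is killed. Its rates include the possibly irrational decay rates of $f$. We then deform it into a birth-and-death chain with killing, keeping the absorption time fixed. The deformation has enough freedom to make all rates rational.

Let $D=d/dt$, and let $R(s)=\prod_{i=1}^n(s+\lambda_i)\in\Q[s]$ be the denominator of the Laplace transform of $f$ in lowest terms. Then $R(D)f=0$. Let $d$ be the least integer with $f^{(d)}(0)\ne0$, so that $0\le d<n$. The first lemma is a version of the Coxian representation of~\cite{OC91} with strict inequalities, which the deformation requires. It is proved in Appendix~A.

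\begin{lem}
\label{lem:cox}
Order $\lambda_1,\dots,\lambda_n$ in any way such that $\lambda_n$ is the smallest. There exist distinct rationals $\theta_1,\dots,\theta_M>\max_i\lambda_i$ such that, with $\theta_{M+i}=\lambda_i$, $N=M+n$ and $P_k(s)=\prod_{i\le k}(s+\theta_i)$,
\[
(P_k(D)f)(0)>0,\qquad d\le k<N.
\]
\end{lem}

The second lemma provides the deformation. It draws on the classical link between orthogonal polynomials and birth-and-death processes \cite{KM57,DZ05}.

\begin{lem}
\label{lem:jac}
Let $F(s)=\prod_{i=1}^\ell(s+\theta_i)\in\Q[s]$, with the $\theta_i$ real, distinct and in any order. There are monic $p_k\in\Q[s]$ of degree $k$, $0\le k\le\ell$, arbitrarily close to $\prod_{i\le k}(s+\theta_i)$, such that $p_\ell=F$ and
\begin{equation}
\label{rec}
p_{k+1}=(s+\beta_k)p_k-\gamma_kp_{k-1},\qquad0\le k<\ell.
\end{equation}
Here $\beta_k,\gamma_k\in\Q$, $\gamma_0=0$, and $\gamma_k>0$ for $k\ge1$.
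\end{lem}

\begin{IEEEproof}
Put a weight $\omega_i>0$ at $-\theta_i$, and let $p_0,\dots,p_{\ell-1}$ be the monic orthogonal polynomials of this measure. Together with $p_\ell=F$, which vanishes on the support, they satisfy~\eqref{rec} with $\gamma_k=\|p_k\|^2/\|p_{k-1}\|^2>0$ for $k\ge1$.

Take $\omega_i=\delta^i$. The polynomial $p_k$ has the least norm among monic polynomials of degree $k$. Comparison with $\prod_{i\le k}(s+\theta_i)$ therefore gives
\[
\sum_i\delta^ip_k(-\theta_i)^2=O(\delta^{k+1}),\qquad\delta\downarrow0.
\]
Thus $p_k(-\theta_i)\to0$ for $i\le k$, and so $p_k\to\prod_{i\le k}(s+\theta_i)$.

Fix a small $\delta$. The map from the weights to the moments of orders $0,\dots,\ell-1$ is given by an invertible Vandermonde matrix. An arbitrarily small change of the weights thus makes these moments rational. All higher moments are then rational too, by reduction modulo $F\in\Q[s]$. The Gram--Schmidt procedure is continuous and rational in the moments, which proves the claim.
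\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:chain}]
Factor $R=R_1R_2\cdots$ into monic square-free polynomials in $\Q[s]$, the last of which vanishes at $-\min_i\lambda_i$. If the poles are simple, use a single factor. List the $\lambda_i$ factor by factor, ending with the smallest, and apply Lemma~\ref{lem:cox}. Absorb $P_M$ into $R_1$, which stays rational and square-free.

Apply Lemma~\ref{lem:jac} to each $R_b$, multiply the resulting polynomials by $R_1\cdots R_{b-1}$, and concatenate the lists. We obtain monic $p_0,\dots,p_N\in\Q[s]$, with $p_N=P_N$ and $p_k$ as close to $P_k$ as we wish, that satisfy~\eqref{rec} for $0\le k<N$. The indices $0,\dots,N-1$ split into consecutive blocks, one for each factor. We have $\gamma_k=0$ at the first index of each block, and $\gamma_k>0$ elsewhere.

Let $S(t)=\int_t^\infty f$, so that $R(D)S=0$, and put
\[
\xi_k=(p_k(D)S)(0),\qquad\eta_k=(p_k(D)f)(0).
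\]
These numbers are rational, because $S(0)=1$ and the $f^{(j)}(0)$ are the coefficients of the Laplace transform expanded in powers of $1/s$. Also $\xi_N=0$, and $\eta_k=0$ for $k<d$.

With $P_k$ in place of $p_k$, Lemma~\ref{lem:cox} gives $\eta_k>0$ for $d\le k<N$. In that case $\theta_{k+1}\xi_k=\xi_{k+1}+\eta_k$, so backward induction gives $\xi_k>0$ for all $k<N$. Choose the $p_k$ close enough to the $P_k$ to preserve these strict inequalities.

For $0\le k<N$ define $S_k=p_k(D)S/\xi_k$ and the nonnegative rational numbers
\[
q_k^+=\frac{\xi_{k+1}}{\xi_k},\qquad q_k^-=\frac{\gamma_k\xi_{k-1}}{\xi_k},\qquad q_k^\partial=\frac{\eta_k}{\xi_k},
\]
where $q_0^-=q_{N-1}^+=0$. From~\eqref{rec} and $p_N(D)S=0$ we get
\[
S_k'=q_k^+S_{k+1}+q_k^-S_{k-1}-\beta_kS_k,\qquad S_k(0)=1.
\]
Since $S_k'(0)=-q_k^\partial$, setting $t=0$ gives $\beta_k=q_k^++q_k^-+q_k^\partial$. These are therefore the backward equations for the survival functions of the chain that jumps from $k$ to $k+1$, $k-1$ and $\partial$ at rates $q_k^+$, $q_k^-$ and $q_k^\partial$. As $S_0=S$, its absorption time from 0 has density $f$. Absorption is possible from every state, since $q_k^+>0$ for $k<N-1$ and $q_{N-1}^\partial>0$.

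It remains to make the rates symmetric. Choose positive integers $n_k$ with $n_kq_k^+=n_{k+1}q_{k+1}^-$ whenever $k$ and $k+1$ lie in the same block. Replace $k$ by $n_k$ copies, whose level is the number of their block, and give $\partial$ the last level. Set $a=q_k^+/n_{k+1}$ between each copy of $k$ and each copy of $k+1$, set $a=q_k^\partial$ between each copy of $k$ and $\partial$, and set $a=0$ otherwise. This layered chain projects onto the previous chain. Any copy of 0 serves as its initial state.
\end{IEEEproof}

\section{Transitions from dominant states}
\label{sec3}

Take a complete partite graph with components $\C_1,\dots,\C_K$ of common size $L\ge3$, and delete the edges of a matching. We call the result a \emph{nearly complete partite graph}. Its independent sets are the subsets of the components and the matched pairs, so its dominant states are still the $K$ components.

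\begin{thm}
\label{thm:dom}
For a probability law $\mu$ on $[0,\infty)$ the following are equivalent.

{\rm(a)} $\mu$ is the limit law of $T_{x,y}$ for some graph, some dominant state $x$ and some state $y\ne x$.

{\rm(b)} $\mu$ is admissible and simple.

{\rm(c)} $\mu$ is the limit law of the transition between two components of a nearly complete partite graph.

In {\rm(c)}, $L$ can be any sufficiently large integer, with mean transition time $\Theta(\nu^{L-2})$.
\end{thm}

In network terms, a deleted edge is a pair of nodes in different components that do not block each other. The exponential law of~\cite{ZBL12} reflects the fact that every transition passes through the empty state, where the past is forgotten. A matched pair lets the last active node of one component hand the medium directly to another. Such handovers are more frequent than visits to the empty state by a factor of order $\nu$, and the matching decides where they lead.

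\begin{cor}
\label{cor:dense}
The limit laws between components of nearly complete partite graphs are weakly dense in the set of laws on $[0,\infty)$ with mean at most~$1$.
\end{cor}

\begin{IEEEproof}
It suffices to approximate a law with mean at most 1 that puts rational masses on finitely many positive rationals. Replace its atom at $t$ by the sum of $n$ independent exponentials with means $2ti/(n(n+1))$, $1\le i\le n$. This sum has mean $t$ and variance $O(1/n)$. The resulting mixture is admissible and simple.
\end{IEEEproof}

So the transition time can be almost deterministic, or concentrated near any finite number of distinct values. The implication from (c) to (a) is trivial, and the next two subsections prove the other two.

\subsection{Necessity}

\begin{IEEEproof}[Proof that (a) implies (b)]
By Proposition~\ref{prop:exist}, $\mu$ is admissible. If the graph has $K$ dominant states, then $\pi(x)\to1/K$. By~\eqref{green}, the time spent in $x$ before $T$ is exponential with mean $w(x)g(x)\ge\pi(x)\E T$. Hence $\PP\{T\le t\,\E T\}\le t/\pi(x)$, and $\mu$ has no atom at~0.

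Let $\phi_i$ be an orthonormal eigenbasis in $L^2(\pi)$ for the generator killed at $y$, with eigenvalues $-\lambda_i$. Then
\[
\PP\{T>t\}=\sum_ic_ie^{-\lambda_it},\qquad c_i=\phi_i(x)\langle\phi_i,1\rangle_\pi.
\]
We have $\sum_i\phi_i(x)^2=1/\pi(x)$ and $\sum_i\langle\phi_i,1\rangle_\pi^2\le1$, so $\sum_i|c_i|\le\pi(x)^{-1/2}$. Pass to a subsequence along which each $c_i$ converges and each $\lambda_i\E T$ converges in $[0,\infty]$. After merging equal exponents we obtain, for $t>0$,
\begin{equation}
\label{coef}
\mu((t,\infty))=\sum_i\bar c_ie^{-\bar\lambda_it},\qquad\sum_i|\bar c_i|\le\sqrt K.
\end{equation}
Thus all poles are simple.
\end{IEEEproof}

\begin{rem}
\label{rem:two}
The sum of two independent exponentials with means $\alpha$ and $1-\alpha$, where $0<\alpha<1$, has transform $1/(1+s+\alpha(1-\alpha)s^2)$. It satisfies (b) exactly when $\alpha(1-\alpha)\in\Q$ and $\alpha\ne1/2$. By~\eqref{coef}, a graph that realizes it from a dominant state has at least $(2\alpha-1)^{-2}$ dominant states. The networks must therefore grow without bound as the Erlang case is approached.
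\end{rem}

\subsection{Sufficiency}

The next proposition makes the handover picture precise. Its first two parts are a special case of Proposition~\ref{prop:link} below, and both propositions are proved in Appendix~B.

\begin{prop}
\label{prop:match}
Consider a nearly complete partite graph with $e_{jk}$ matched pairs between $\C_j$ and $\C_k$. Let $W=\{\C_1,\dots,\C_K\}$ and $\ninf$.

{\rm(i)} For $j\ne k$, $\nu^{L-2}r(j,k)\to e_{jk}(L-1)/(2L)$.

{\rm(ii)} For distinct $x,y\in W$, $\E(T-T^W)=o(\E T^W)$.

{\rm(iii)} If $u\in\C_j$ is unmatched, then $h_j(\{u\})\to1$. If $u$ is matched to a node of $\C_k$, then $h_k(\{u\})\to1/(2L)$ and $h_j(\{u\})\to1-1/(2L)$.
\end{prop}

\begin{IEEEproof}[Proof that (b) implies (c)]
Let $Z$ have law $\mu$, with rational mean $m\in(0,1]$. Proposition~\ref{prop:chain} gives a layered chain on a set $J$, with a single level, whose absorption time is distributed as $Z$. We first build the graph, then find the distribution of $T^W$, and finally compute its mean.

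Part (i): Choose a positive integer $H$ such that all $Ha_{jk}$ are integers. Take one component for each $j\in J$, with $e_{jk}=Ha_{jk}$. Add further components, each with a single matched pair leading to $\C_\partial$, until the number $K_0$ of components is such that $K=K_0/m$ is an integer. Call these $K_0$ components \emph{linked}. Then add $K-K_0$ \emph{unlinked} components, which have no matched nodes. For all large $L$ the matched pairs can be chosen disjoint. Put $x=\C_1$ and $y=\C_\partial$.

Part (ii): Let $\kappa=H(L-1)/(2L)$. By Proposition~\ref{prop:match}(i), all rates $\nu^{L-2}r(j,k)$ converge. Until it hits $\partial$, the limit chain is the layered chain run at speed $\kappa$. Continuity of the matrix exponential gives
\begin{equation}
\label{dist}
\nu^{2-L}T^W\cd Z/\kappa.
\end{equation}

Part (iii): Let $G=\nu^2g$ and $G_j=G(\C_j)$, so that $\nu^{2-L}\E T^W=\sum_jG_j$. The trace has symmetric rates, so its mean occupation times satisfy $G_\partial=0$ and
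\[
\sum_{k\neq j}\nu^{L-2}r(j,k)(G_j-G_k)=I_{\{j=1\}},\qquad j\ne\partial.
\]
The largest value $G_1$ is the effective resistance between $1$ and $\partial$ for the conductances $\nu^{L-2}r(j,k)$. It stays bounded, because these states are connected in the limit network. So is every linked component to $\partial$, and hence the limiting equations on the linked components have a unique solution. Therefore $G_j\to\bar G_j$ for linked $j$, where $\bar G_j$ is the mean time the limit chain spends in $j$ before absorption. In particular $\sum_{j\text{ linked}}\bar G_j=m/\kappa$.

The nonempty subsets of an unlinked component are attached to the rest of $\Omega$ only through $\emptyset$. By~\eqref{green}, $G$ equals $G(\emptyset)$ on all of them. Harmonicity at $\emptyset$ then shows that $G(\emptyset)$ is the average of $G(\{u\})$ over the $K_0L$ nodes of linked components.

By Proposition~\ref{prop:match}(iii), $G(\{u\})\to\bar G_j$ for an unmatched node $u$ of a linked component $\C_j$. For a matched pair $u\in\C_j$, $v\in\C_k$ it gives $G(\{u\})+G(\{v\})\to\bar G_j+\bar G_k$. Consequently $G(\emptyset)\to m/(\kappa K_0)$, and
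\[
\nu^{2-L}\E T^W\to\frac m\kappa\Big(1+\frac{K-K_0}{K_0}\Big)=\frac1\kappa.
\]
Together with~\eqref{dist} and Proposition~\ref{prop:match}(ii), this yields $\E T\sim\nu^{L-2}/\kappa$ and $T/\E T\cd Z$.
\end{IEEEproof}

\begin{rem}
The unlinked components are visited with vanishing probability, but they carry a fraction $1-m$ of the mean. One deleted edge is enough to see this. If it joins $x$ and $y$, then $K_0=2$, and the limit law is exponential with mean $2/K$.
\end{rem}

\section{Transitions between arbitrary states}
\label{sec4}

When $x$ is not dominant, $\pi(x)\to0$ and the bounds behind~\eqref{coef} are lost. We now show that the conditions of Proposition~\ref{prop:exist} are the only ones that remain.

\begin{thm}
\label{thm:all}
A probability law on $[0,\infty)$ is the limit law of $T_{x,y}$ for some graph and some states $x\ne y$ if and only if it is admissible. One can always take $x$ to be a maximal independent set and $y$ to be dominant.
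\end{thm}

In particular, each unit-mean Erlang law with two or more phases is a limit law, although never from a dominant state.

To realize repeated poles we use several levels. States on a higher level must be heavier by a power of $\nu$, but must be left on the same time scale. We arrange this with extra nodes that stay active during a handover.

A \emph{layered partite graph} is built from the following parts.

$\bullet$ Disjoint components $\C_j$ with levels $b_j\in\{0,\dots,B\}$ and sizes $L_j\ge B+3$. The nodes of $\C_j$ have level $b_j$.

$\bullet$ Links between distinct components. A link of type $(p,\ell)$ between $\C_j$ and $\C_k$ has two ports $u\in\C_j$ and $v\in\C_k$, joined by $p$ internally disjoint paths of $\ell$ edges each. Either $p=\ell=1$ or $\ell\ge2$. The internal nodes are new and have level $\min(b_j,b_k)$. Different links share no nodes.

$\bullet$ Core nodes $o_1,\dots,o_B$. We write $O_b=\{o_1,\dots,o_b\}$.

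Two non-core nodes are \emph{compatible} if they lie in the same component or are consecutive on a path of a link. The node $o_i$ is compatible with the other core nodes and with all nodes of level at least~$i$. The interference graph joins all pairs that are not compatible.

Let $W$ consist of the maximal independent sets $x_j=\C_j\cup O_{b_j}$, which we call \emph{wells}. With $b=\min(b_j,b_k)$, define the resistance of a link of type $(p,\ell)$ as
\begin{equation}
\label{res}
\frac1{L_j-1+b_j-b}+\frac{2\ell}p+\frac1{L_k-1+b_k-b}.
\end{equation}
Let $A_{jk}$ be the sum of the reciprocal resistances of the links between $\C_j$ and $\C_k$.

\begin{prop}
\label{prop:link}
On a layered partite graph, as $\ninf$,

{\rm(i)} $\nu^{L_j-2}r(j,k)\to A_{jk}I_{\{b_k\ge b_j\}}$ for $j\ne k$;

{\rm(ii)} $\E(T-T^W)=o(\E T^W)$ for distinct $x,y\in W$.
\end{prop}

The outer terms of~\eqref{res} add up to at most~1, and $2\ell/p$ can be any positive rational. A single link can therefore give $A_{jk}$ any rational value in $(0,1)$.

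\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
Necessity is Proposition~\ref{prop:exist}. Conversely, let $Z$ have an admissible law, with mean $m$ and $\rho=\PP\{Z=0\}$. If $\rho<1$, let $(J,a)$ be the layered chain of Proposition~\ref{prop:chain} for the law of $Z$ given $Z>0$. If $\rho=1$, let $J=\{\partial\}$ and ignore state~1 below. Shift the levels so that the lowest is~2, and put $B=b_\partial$.

For a sufficiently large $L$, take the following components:

$\bullet$ for each $j\in J$, a component $\C_j$ of size $L$ and level $b_j$;

$\bullet$ an initial component $\C_0$ of size $L-1$ and level 1;

$\bullet$ if $m<1$, a component $\C_*$ of size $L+1$ and level 0.

\noindent
Let $\varepsilon>0$ be rational. Put $\zeta=\varepsilon/(1-m)$ if $m<1$, and $\zeta=\varepsilon$ otherwise. For small $\varepsilon$ we can choose links such that $A_{jk}=\varepsilon a_{jk}$ for $j,k\in J$,
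\[
A_{01}=(1-\rho)\zeta,\qquad A_{0\partial}=\rho\zeta,\qquad A_{0*}=\varepsilon,
\]
and all other values vanish. Take $x=x_0$ and $y=x_\partial$. The well $y$ has $L+B$ nodes and is dominant.

By Proposition~\ref{prop:link}(i), the jump probabilities of the trace from wells other than $y$ converge. In the limit, $*$ leads to 0, and 0 leads to 1 or $\partial$ with probabilities $1-\rho$ and $\rho$. On $J$ the jumps are those of the layered chain. This limit chain reaches $\partial$ from every state, so the mean number of visits to each well also converges. Started at 0, the limit chain never returns to 0 and never visits~$*$.

The mean holding time at $x_0$ is asymptotic to $\nu^{L-3}/\zeta$. The holding times on $J\setminus\{\partial\}$, multiplied by $\varepsilon\nu^{2-L}$, converge in law and in mean to those of the layered chain. Hence
\[
\varepsilon\nu^{2-L}T^W\cd Z.
\]
Moreover, the mean time spent in the wells indexed by $J$ is $(m+o(1))\nu^{L-2}/\varepsilon$, and that spent in $x_0$ is $w(x_0)g(x_0)\sim\nu^{L-3}/\zeta$.

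If $m<1$, the trace jumps from $*$ to 0 with probability tending to one, so~\eqref{green} gives $g(x_*)\sim g(x_0)$. Since $w(x_*)=\nu\,w(x_0)$, the mean time spent in $x_*$ is asymptotic to $\nu^{L-2}/\zeta=(1-m)\nu^{L-2}/\varepsilon$. In all cases, therefore, $\E T^W\sim\nu^{L-2}/\varepsilon$. Proposition~\ref{prop:link}(ii) now gives $T/\E T\cd Z$.
\end{IEEEproof}

\section{Conclusion and extensions}
\label{sec5}

For the Markov CSMA model on a fixed graph with a common activation rate, we have determined all limit laws of transition times scaled by their means. They are the admissible laws. From a dominant state they are the simple admissible laws, and deleting a matching from a complete partite graph produces each of these.

The construction also applies outside the CSMA setting. With the rationality requirements dropped, the proof of Proposition~\ref{prop:chain} gives a birth-and-death chain with killing and real rates. For simple poles it becomes reversible once suitable rates out of $\partial$ are added. So every probability density that is a finite linear combination of real exponentials and is positive on $(0,\infty)$ is a first-passage density between two states of a finite reversible Markov process.

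Our graphs can be large, and they are not designed to have a geometric realization. We do not know which laws occur on unit disk graphs or on bipartite graphs. Between the two sides of a bipartite graph there is a further restriction. The dynamics is monotone for a partial order in which the two sides are the least and greatest states (see~\cite{HNT17}), and hence $\PP\{T>s+t\}\le\PP\{T>s\}\PP\{T>t\}$. This excludes, for instance, every proper mixture of two different exponential laws. It would also be interesting to find the smallest network for a given law, for which~\eqref{coef} gives a lower bound when the initial state is dominant.

\appendix

\subsection{Proof of Lemma~\ref{lem:cox}}

We discretize $f$ by Euler steps. Passing to discrete time is a known device for constructing phase-type representations; see Maier~\cite{Ma91}. Write
\[
f(t)=\sum_{\lambda,r}c_{\lambda,r}\frac{t^r}{r!}e^{-\lambda t},
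\]
where $\lambda$ runs over the distinct $\lambda_i$ and $r$ is less than the multiplicity of $\lambda$. The \emph{leading term} is the one with $\lambda=\lambda_n$ and the largest $r$. Its coefficient is positive, and so is $f^{(d)}(0)$, because $f>0$.

For $0<h<1/\max_i\lambda_i$, put $u_k(h)=((1+hD)^kf)(0)$. Expanding in two ways gives
\begin{align}
u_k(h)&=\sum_{\lambda,r}c_{\lambda,r}\binom krh^r(1-\lambda h)^{k-r}\label{u1}\\
&=\sum_{j=d}^k\binom kjh^jf^{(j)}(0).\label{u2}
\end{align}

We claim that, for all sufficiently small $h$, $u_k(h)>0$ for every $k\ge d$. Otherwise there is a sequence of pairs $(h,k)$ with $h\to0$, $k\ge d$, $u_k(h)\le0$ and $kh\to t\in[0,\infty]$. There are three cases.

If $0<t<\infty$, then~\eqref{u1} gives $u_k(h)\to f(t)>0$.

If $t=\infty$, then $\binom krh^r\sim(kh)^r/r!$, and for $\lambda>\lambda_n$
\[
\Big(\frac{1-\lambda h}{1-\lambda_nh}\Big)^k\le e^{-(\lambda-\lambda_n)kh}.
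\]
So the leading term dominates~\eqref{u1}, and $u_k(h)>0$ eventually.

If $t=0$, use $|f^{(j)}(0)|\le C^{j+1}$ for some constant $C$, together with $\binom kj\le\binom kdk^{j-d}$. Then~\eqref{u2} gives
\[
u_k(h)=\binom kdh^d\big(f^{(d)}(0)+O(kh)\big),
\]
which is eventually positive. Each case is a contradiction, and the claim follows.

Fix such an $h$, and for the moment let $\theta_1=\dots=\theta_M=1/h$. For $d\le k\le M$ we have $(P_k(D)f)(0)=h^{-k}u_k(h)>0$. For $k=M+j$ with $0\le j<n$,
\[
(P_k(D)f)(0)=h^{-M}\big((1+hD)^Mf_j\big)(0),
\]
where $f_j=\prod_{i\le j}(D+\lambda_i)f$.

Consider the polynomial that multiplies $e^{-\lambda_nt}$. A factor $D+\lambda_i$ with $\lambda_i>\lambda_n$ multiplies its top coefficient by $\lambda_i-\lambda_n>0$. A factor $D+\lambda_n$ differentiates it. Since $j<n$, the number of factors of the second kind is less than the multiplicity of $\lambda_n$. Hence in $f_j$ this polynomial is nonzero and has a positive top coefficient.

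Now apply~\eqref{u1} to $f_j$, with $h$ fixed and $M\to\infty$. The term with that top coefficient dominates, so a sufficiently large $M\ge d$ gives positivity for all $j<n$. We have obtained finitely many strict inequalities. They persist when $\theta_1,\dots,\theta_M$ are moved to distinct rationals close to $1/h$. \hfill$\square$

\subsection{Proof of Propositions~\ref{prop:link} and~\ref{prop:match}}

Among the non-core nodes, no edge of a link lies in a triangle of the compatibility relation. The maximal independent sets are therefore the wells and the sets $O_b\cup e$, where $e$ is an edge of a link and $b$ is the lower of the levels of its ports.

Suppose a state $\sigma$ lies in only one maximal independent set $\bar\sigma$. With probability $1-O(1/\nu)$ the process goes from $\sigma$ to $\bar\sigma$ by activations alone. Hence, for every $k$,
\begin{equation}
\label{fill}
h_k(\sigma)=h_k(\bar\sigma)+O(1/\nu).
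\end{equation}

\emph{Potentials along a link.}
Consider a link of type $(p,\ell)$ with ports $u\in\C_j$ and $v\in\C_i$, where $b=b_j\le b_i$. Its \emph{link states} are the sets consisting of $O_b$ and either one node or one edge of the link. They form $p$ paths from $O_b\cup\{u\}$ to $O_b\cup\{v\}$, each with $2\ell$ transitions of conductance $\nu^{b+2}$. The other transitions out of link states are as follows.

$\bullet$ Deactivations from a link state of size $b+1$ have conductance $\nu^{b+1}$.

$\bullet$ From $O_b\cup e$ a core node may deactivate, with conductance $\nu^{b+2}$. By~\eqref{fill} this changes $h_k$ by $O(1/\nu)$.

$\bullet$ From $O_b\cup\{u\}$ each of the $L_j-1$ other nodes of $\C_j$ may activate, with conductance $\nu^{b+2}$. By~\eqref{fill}, $h_k=h_k(x_j)+O(1/\nu)$ at the resulting state.

$\bullet$ From $O_b\cup\{v\}$ each of the $L_i-1+b_i-b$ remaining nodes of $x_i$ may activate, with conductance $\nu^{b+2}$. Since $v$ belongs to no other link, the resulting state lies in no maximal independent set but $x_i$. There $h_k=h_k(x_i)+O(1/\nu)$.

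The function $h_k$ is harmonic at each link state. Divide these equations by $\nu^{b+2}$. Up to $O(1/\nu)$, they become Kirchhoff's equations for a fixed connected network of unit resistors with terminal potentials $h_k(x_j)$ and $h_k(x_i)$. That network is a series arrangement of $L_j-1$ parallel resistors, the $p$ parallel paths, and $L_i-1+b_i-b$ parallel resistors. Its total resistance is the resistance~\eqref{res} of the link. The linear system is nonsingular, so $h_k$ agrees with its solution up to $O(1/\nu)$.

\emph{Rates.}
Let $\Omega_j$ be the set of states whose non-core part is a nonempty subset of $\C_j$. It contains no well other than $x_j$. Let $k\ne j$ with $b_k\ge b_j=b$. Since $h_k$ is harmonic on $\Omega_j\setminus\{x_j\}$ and $h_k(x_j)=0$, summing over $\Omega_j$ gives
\[
w(x_j)r(j,k)=\sum_{\sigma\in\Omega_j,\ \sigma'\notin\Omega_j}c(\sigma,\sigma')\big(h_k(\sigma')-h_k(\sigma)\big).
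\]
A transition leaves $\Omega_j$ either by deactivating the last node of $\C_j$ or by activating a neighbor of a port along its link. Its conductance is at most $\nu^{b+1}$, unless it starts at $O_b\cup\{u\}$ and follows a link to a component $\C_i$ with $b_i\ge b$.

By the previous step, such a link contributes $O(\nu^{b+1})$ if $i\ne k$. If $i=k$, it contributes $\nu^{b+2}$ divided by its resistance, plus $O(\nu^{b+1})$. Thus
\[
w(x_j)r(j,k)=\nu^{b_j+2}\big(A_{jk}+O(1/\nu)\big).
\]
As $w(x_j)=\nu^{L_j+b_j}$, this proves Proposition~\ref{prop:link}(i) for jumps to the same or a higher level. If $b_k>b_j$, reversibility gives $\nu^{L_k-2}r(k,j)=O(\nu^{b_j-b_k})\to0$, which covers jumps to a lower level.

\emph{Time outside the wells.}
We have
\[
\E(T-T^W)=\sum_jg(x_j)\sum_{\sigma\notin W}w(\sigma)h_j(\sigma)
\]
and $\E T^W=\sum_jg(x_j)w(x_j)$. It suffices to show that $w(\sigma)h_j(\sigma)=O(w(x_j)/\nu)$ for all $j$ and all $\sigma\notin W$.

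If $\sigma\in\Omega_j$, then $\sigma$ is a proper subset of $x_j$. If $\sigma$ lies in no $\Omega_k$, then $|\sigma|\le B+2\le L_j-1$. The bound is immediate in both cases.

Suppose finally that $\sigma\in\Omega_k$ with $k\ne j$, and that $\sigma$ contains $l$ nodes of $\C_k$. While at least two nodes of $\C_k$ are active, only nodes of $x_k$ can activate. From any such state, the probability of a deactivation before $x_k$ is reached is $O(1/\nu)$. Leaving $\Omega_k$ without visiting $x_k$ requires at least $l-1$ such deactivations. By the strong Markov property, $h_j(\sigma)=O(\nu^{1-l})$. Hence $w(\sigma)h_j(\sigma)=O(\nu^{B+1})$, which completes the proof of Proposition~\ref{prop:link}.

\emph{Nearly complete partite graphs.}
These are the layered partite graphs with $B=0$, $L_j=L$ and all links of type $(1,1)$. Each link then consists of the resistances $1/(L-1)$, $1$, $1$ and $1/(L-1)$ in series, with total $2L/(L-1)$. This gives parts (i) and (ii) of Proposition~\ref{prop:match}. The first resistance is a fraction $1/(2L)$ of the total, which gives part (iii) for matched nodes. For unmatched nodes, part (iii) follows from~\eqref{fill}. \hfill$\square$

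\end{document}
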